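# Kernel Regression under Infinite-Variance Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression in a reproducing kernel Hilbert space (RKHS) when the noise has power tails of index $1+\alpha<2$ and an unknown law that may vary with the input. We determine the minimax risk for every kernel, every fixed or random design, every quadratic loss and every sufficiently high confidence level. The constants depend only on $\alpha$. The optimal estimator truncates each response differently in different directions of feature space. For a fixed design and mean squared error, one semidefinite program computes it. As consequences, we obtain an infinite-variance form of Pinsker's formula and show that the Gauss–Markov theorem has no analogue. Already for $d$ cell means, the best estimator that is not told the loss is suboptimal by a factor of order exactly $d^{2\alpha(1-\alpha)/(1+\alpha)^2}$.

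## 1 Introduction

Prediction, covariate shift, quadrature and linear inverse problems all ask for a linear image $Lf$ of a smooth function $f$ that is observed with noise. When the noise variance is finite, linear estimators are minimax up to constants, and a variational formula gives the risk for each kernel, design and loss [19, 7, 11, 18].

Financial returns, insurance claims and network delays are often modelled with infinite variance. Linear estimators then have infinite mean squared error, and much less is known. The optimal rate is known for a scalar mean [6] and for a mean vector under isotropic moment bounds [4]. Huber regression has the optimal exponent in the sample size for linear models [22], and there are upper bounds for it in nonparametric models [9]. To our knowledge, the basic question has remained open for every $\alpha<1$: *for a given kernel, design and loss, what is the minimax risk, and which estimator attains it?*

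We answer it with an idea from Bayesian optimization. Chowdhury and Gopalan [5], extending a linear bandit method of Shao et al. [21], improved their regret bound by truncating weighted rewards separately in each direction of a kernel feature space. A large observation is then kept in some directions and dropped in others. We make this choice a variable of a convex program. The dual of that program turns out to describe a least favourable noise law. Our contributions are as follows.

- We prove a minimax lower bound for every kernel, design and quadratic loss (Theorem 2), and give an estimator that matches it in expectation and at high confidence (Theorem 3). No logarithmic factor is lost.
- We evaluate the risk in terms of eigenvalues when the eigenfunctions are bounded. This gives the rates for Matérn kernels in all weaker Sobolev norms (Theorem 4).
- We show that an optimal estimator must depend on the loss, and find the exact price of ignoring the loss in a one-way layout (Theorem 5). The lower bound applies to Huber regression, truncated ridge regression and both estimators of [5].

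**Related work.** Results on heavy-tailed least squares [14] and kernel ridge regression [17] assume at least a finite variance. So does the recent minimax theory of Li and Neykov [15] for star-shaped classes. In bandits, [24, 23] build a separate robust estimate for each arm, which corresponds to a real-valued $L$.

Our duality step follows Juditsky and Nemirovski [11], who treat Gaussian noise and lose a logarithm in the number of constraints. Polyanskiy and Wu [20] optimize additive estimators by duality for scalar functionals. Our high-confidence step is adapted from [3, 16], and our two-point lower bound from [2, 6]. The new ingredients are the reduction to a Gaussian problem with one layer per response magnitude, and a construction that turns its least favourable prior into valid noise at a constant cost.

## 2 Problem formulation

Fix $\alpha\in(0,1)$, and put $p=1+\alpha$ and $q=p/\alpha>2$. Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on $\alpha$.

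We observe $n\ge2$ independent pairs $(x_i,y_i)$. The law $P_i$ of $x_i\in\mathcal X$ is known, and we write $\nu=\sum_iP_i$. Point masses give a fixed design, and $P_i=P$ gives an i.i.d. design. Given $x_i=x$, the response is $y_i=f(x)+\eta_i$. The noise has an unknown law $Q_x$ with mean zero and
$$Q_x(|\eta|>u)\le u^{-p}\qquad\text{for all }u>0. \tag{1}$$
Up to scale, this covers Pareto, Student and stable noise of index $p$. It is implied by the moment condition
$$\mathbb E\big[|\eta|^p\,\big|\,x\big]\le1. \tag{2}$$

**Regularity assumptions:** The function $f$ lies in the separable RKHS $\mathcal H$ of a measurable kernel with $k(x,x)\le1$, and $\|f\|_{\mathcal H}\le B\le1$. Thus $|f|\le1$, so the signal does not exceed the noise scale. For $B>1$, rescaling shows that the risks below lie between their values at $B=1$ and $B^2$ times those values.

The target is $Lf$, where $L\neq0$ is a bounded linear map from $\mathcal H$ to a separable Hilbert space $\mathcal G$. For example, the inclusion into $L_2(P')$ gives the prediction error under a test law $P'$. The minimax risk and the minimax quantile are
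$$\mathfrak M=\inf_{\hat z}\sup_{f,Q}\mathbb E\|\hat z-Lf\|^2,\qquad 
\mathfrak M_\delta=\inf\Big\{\rho:\ \exists\hat z,\ \sup_{f,Q}\mathbb P\big(\|\hat z-Lf\|^2>\rho\big)\le\delta\Big\}.$$

## 3 Warm-up: the first estimator

The simplest approach uses one threshold $b\ge2$. Let $e_1,\dots,e_m$ be orthonormal in $L_2(\nu/n)$. Estimate $\theta_j=\frac1n\int fe_j\,d\nu$ by
$$\hat\theta_j=\frac1n\sum_ie_j(x_i)\,y_i\mathbf 1\{|y_i|\le b\}.$$

**Theorem 1 (Risk with one threshold).** *For any weights $\lambda_j\ge0$,*
$$\mathbb E\sum_j\lambda_j(\hat\theta_j-\theta_j)^2\le C\Big(b^{-2\alpha}\max_j\lambda_j+\frac{b^{1-\alpha}}n\sum_j\lambda_j\Big).$$

The proof is in Appendix B.

***Remark 1.*** Let $m\le n$. With unit weights, the choice $b\asymp(n/m)^{1/p}$ gives $(m/n)^{2/q}$. With $\lambda_j=j^{-2/q}$, the best value of the bound is of order $(m^{1-2/q}/n)^{2/q}$. Giving each dyadic block of indices its own threshold reduces this to $n^{-2/q}\ln(2m)$. This suggests that thresholds should depend on the direction, in a way set by the loss.

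## 4 Risk lower bound

Put
$$S=\lceil\log_2n\rceil,\qquad \beta_s=2^{-\alpha s},\qquad w_s=2^{(1-\alpha)s}.$$
Under (1), responses of size about $2^s$ can contribute about $\beta_s$ to the mean and $w_s$ to the variance. We call $s$ a *layer*.

**Definition 1.** A *family* is a finite list $f_1,\dots,f_r\in\mathcal H$, with decompositions $f_j=\sum_{s=0}^Sg_{j,s}$ in $L_2(\nu)$, such that
$$\sum_j\|f_j\|_{\mathcal H}^2\le B^2,\qquad \sum_jg_{j,s}(x)^2\le\beta_s^2\quad\text{for all $s$ and $\nu$-a.e. }x. \tag{3}$$
The family is *hidden* if, in addition,
$$\sum_{s=0}^S\frac1{w_s}\int\Big(\sum_jv_jg_{j,s}\Big)^2d\nu\le\|v\|^2\qquad\text{for all }v\in\mathbb R^r. \tag{4}$$
Its *value* is $\sum_j\|Lf_j\|^2$. Let $\Phi$ be the supremum of the values of hidden families, and let
$$\Omega(t)=\sup\Big\{\|Lf\|^2:\ \|f\|_{\mathcal H}\le B,\ \int|f|^q\,d\nu\le t\Big\}.$$

Condition (3) says that each layer can carry its share of the signal. Condition (4) says that the variance of the layers masks the signal in every direction.

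**Theorem 2 (Lower bound).** *Under (1), for all $\delta\le c$,*
$$\mathfrak M\ge c\,\Phi,\qquad \mathfrak M_\delta\ge c\big(\Phi+\Omega(\ln(1/\delta))\big).$$
*If the noise is restricted to (2), the same bounds hold with $\Phi$ replaced by $N^{-2/p}\phi$. Here $\phi$ is the value of any hidden family that uses $N\le S+1$ layers.*

We draw $f$ as a Gaussian combination of a hidden family, and encode its layer $s$ in the signs of rare jumps of size $2^s$. At some inputs a Gaussian combination exceeds what its layer can carry. We pass the excess down to lower layers. This reveals more information, but it happens with rapidly decaying probability, so the total cost is a constant. The proof is in Appendix C.

## 5 An optimal estimator under heavy-tailed responses

**Layered Adaptive Truncation (LAT) estimator:** Split each response by magnitude:
$$y^{(0)}=y\mathbf 1\{|y|\le2\},\qquad y^{(s)}=y\mathbf 1\{2^s<|y|\le2^{s+1}\}\ \ (1\le s<S),\qquad y^{(S)}=y\mathbf 1\{|y|>2^S\}.$$
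We discard the top layer. Every other layer receives a vector-valued weight $u_s\in L_2(\nu;\mathcal G)$. These weights are the kernels of a Hilbert–Schmidt operator
$$U:L_2(\nu)^S\to\mathcal G,\qquad Uh=\sum_{s<S}\int u_sh_s\,d\nu .$$
For a member of a family, write $\tilde g_j=(w_s^{-1/2}g_{j,s})_{s<S}$. We choose the weights to minimize the convex function
$$J_t(U)=\sup_{\text{families}}\sum_j\|U\tilde g_j-Lf_j\|^2+\|U\|_{\rm HS}^2+t\|U\|_{\rm op}^2 .$$
The supremum is over all families, hidden or not. The three terms control bias, variance and large deviations. Let $\psi_b(a)=\max(-b,\min(a,b))$.

> **Algorithm 1 (LAT).** Input: $t=0$ or $t\ge1$.
> 1. Find a minimizer $U$ of $J_t$, and set $J=J_t(U)$.
> 2. Form the weighted responses $W_i=\sum_{s<S}w_s^{-1/2}u_s(x_i)\,y_i^{(s)}\in\mathcal G$.
> 3. If $t=0$, return $\hat z=\sum_iW_i$.
> 4. Otherwise set $b=\sqrt J/t$ and $\hat m(v)=\sum_i\psi_b(\langle v,W_i\rangle)$. Return a point $\hat z$ that minimizes $\sup_{\|v\|\le1}|\hat m(v)-\langle v,z\rangle|$ over $z$ to within $\sqrt J$.

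***Remark 2.*** Suppose coordinate $a$ of $w_s^{-1/2}u_s(x)$ equals a fixed feature weight $\omega_a(x)$ while $2^s|\omega_a(x)|$ is below a threshold, and is zero beyond it. Step 3 is then the truncation rule of [21, 5], up to dyadic rounding. LAT optimizes over all such rules, and may also shrink a direction only partly.

**Risk of LAT:** The following lemma links the estimator to the lower bound.

**Lemma 1 (Duality).** *We have $\min J_0\le3\Phi$. For $t\ge1$, we have $\min J_t\le3\Phi+C\,\Omega(t)$.*

**Theorem 3 (Minimax risk).** *Under (1), LAT with $t=0$ has mean squared error at most $C\Phi$. With $t=\ln(1/\delta)\ge1$, its squared error is at most $C(\Phi+\Omega(t))$ with probability at least $1-\delta$. Hence, for every kernel, design and $L$, and all $\delta\le c$,*
$$\boxed{\ \mathfrak M\asymp\Phi,\qquad \mathfrak M_\delta\asymp\Phi+\Omega(\ln(1/\delta)).\ }$$

Both results are proved in Appendix D.

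***Remark 3.*** The upper bounds also hold under the moment condition (2). For that class, Theorem 2 matches them up to a factor $C(\ln n)^{2/p}$. It matches them up to a constant whenever one layer carries a constant fraction of $\Phi$.

**Computational complexity of LAT:** Take a fixed design and $t=0$. The part of $f$ orthogonal to all $k(x_i,\cdot)$ vanishes on the design. It therefore forms a hidden family by itself, and its image under $L$ has squared norm at most $\Phi$. So we may replace $\mathcal H$ by the span of the $k(x_i,\cdot)$, and $\mathcal G$ by the image of this span.

The supremum in $J_0$ is linear in the second-moment matrix of the family, and (3) imposes at most $1+n(S+1)$ linear inequalities on that matrix. By semidefinite duality, step 1 amounts to minimizing $\tau B^2+\sum_{x,s}\tau_{x,s}\beta_s^2+\|U\|_{\rm HS}^2$ over $U$ and $\tau,\tau_{x,s}\ge0$, subject to
$$\|U\tilde g-Lf\|^2\le\tau\|f\|_{\mathcal H}^2+\sum_{x,s}\tau_{x,s}g_s(x)^2\qquad\text{whenever }f=\textstyle\sum_sg_s\text{ on the design}.$$
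A Schur complement turns this into a semidefinite program of size polynomial in $n$.

## 6 Consequences

**1. A Pinsker-type formula:** Suppose $(e_j)$ is orthonormal in $L_2(\nu/n)$ and $(\sqrt{\kappa_j}\,e_j)$ is an orthonormal basis of $\mathcal H$. Suppose also that $\|L\sum_j\theta_je_j\|^2=\sum_j\lambda_j\theta_j^2$. Define
$$\Psi=\sup\Big\{\sum_j\lambda_j\gamma_j:\ \gamma_j\ge0,\ \ \sum_j\frac{\gamma_j}{\kappa_j}\le B^2,\ \ \sum_{j\in I}\gamma_j\le\Big(\frac{|I|}n\Big)^{2/q}\text{ for all finite }I\Big\}.$$

**Theorem 4 (Spectral form of the risk).** *We have $\mathfrak M\le C\Psi$. If $|e_j|\le D$ for all $j$, then also $\mathfrak M\ge c\Psi/D^2$. If moreover $\kappa_j\asymp j^{-2a}$ and $\lambda_j\asymp j^{2a'}$ for all $j\geq 1$, with $a'<a$, then*
$$\mathfrak M\asymp\begin{cases}n^{-2(a-a')/(aq+1)},&a'>-1/q,\\ n^{-2/q}\ln n,&a'=-1/q,\\ n^{-2/q},&a'<-1/q,\end{cases}$$
*with constants independent of $n$. The first and third rates are also exact under (2).*

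For $q=2$, the last constraint in $\Psi$ reduces to the classical $\gamma_j\le1/n$. For $q>2$, it couples the coordinates.

The theorem covers periodic Matérn kernels with a uniform i.i.d. design on the $d$-torus. If $\mathcal H$ is the Sobolev space $H^r$ and the loss is the $H^{r'}$ norm, then $a=r/d$ and $a'=r'/d$. The parametric regime begins at $r'=-d/q$, compared with $-d/2$ for Gaussian noise.

**2. Failure of the Gauss–Markov theorem:** Let $\mathcal X=\{1,\dots,d\}$, $k(x,x')=\mathbf 1\{x=x'\}$ and $B=1$. Observe each point $n/d$ times, with $n\ge d^{1+q/2}$. Under a variance bound, the vector of cell means is minimax up to constants for all $L$ at once. Under (1), no estimator has this property.

**Theorem 5 (Price of ignoring the loss).** *In this design,*
$$\inf_{\hat f}\ \sup_{L\ne0}\ \frac{\sup_{f,Q}\mathbb E\|L\hat f-Lf\|^2}{\mathfrak M(L)}\ \asymp\ d^{\,2\alpha(1-\alpha)/(1+\alpha)^2}.$$
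*The same holds under (2). The lower bound persists if $\hat f$ is told the singular values of $L$.*

Theorems 4 and 5 are proved in Appendix E.

**Conclusion:** Direction-dependent truncation, optimized for the loss, attains the minimax risk of kernel regression under power-tailed noise. We do not obtain sharp constants, the dependence on $B$ for $B\gg1$, or an efficient implementation of step 4. Under the moment condition, a logarithmic gap remains for general losses. For random designs, the estimator uses the design law.

# Appendix

## A Preliminaries

**Lemma 2.** *For $b\ge2$,*
$$\mathbb E\big[|y|\mathbf 1\{|y|>b\}\mid x\big]\le4q\,b^{-\alpha},\qquad \mathbb E\big[y^2\mathbf 1\{|y|\le b\}\mid x\big]\le Cb^{1-\alpha}.$$

*Proof.* Since $|f|\le1$, condition (1) gives $\mathbb P(|y|>u\mid x)\le4u^{-p}$ for $u\ge2$. For $u<2$ this bound is trivial. Integrate it. ∎

**Lemma 3.** *For $E\ge0$, $\ \sum_{s\ge0}\min(\beta_s,\sqrt{Ew_s})\le CE^{1/q}$.*

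*Proof.* Assume $E>0$. The two expressions are geometric in $s$, one decreasing and one increasing. Both equal $E^{1/q}$ at the real number $s$ with $2^{-ps}=E$. ∎

Besides symmetrization, contraction and Khintchine's inequality [13], we use three published results.

- **Minimax theorem [8].** Let $K$ be a weakly compact convex subset of a Hilbert space. Let $\mathcal R$ be a convex set of convex, weakly lower semicontinuous real functions on $K$. Then $\min_K\sup_{R\in\mathcal R}R=\sup_{R\in\mathcal R}\min_KR$.
- **Talagrand's inequality [12].** Let $\Delta=\sup_v\sum_i(\varphi_v(W_i)-\mathbb E\varphi_v(W_i))$, over a countable class closed under negation, with independent $W_i$. Suppose $|\varphi_v|\le b$ and $\sum_i\operatorname{Var}\varphi_v(W_i)\le V$. For $t\ge1$, with probability at least $1-e^{-t}$, we have $\Delta\le C(\mathbb E\Delta+\sqrt{Vt}+bt)$.
- **Von Bahr–Esseen inequality [1].** Independent centred variables satisfy $\mathbb E|\sum_lY_l|^p\le2\sum_l\mathbb E|Y_l|^p$.

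## B Analysis of the first estimator

The bias of $\hat\theta_j$ is the $j$th coefficient of the function $x\mapsto-\mathbb E[y\mathbf 1\{|y|>b\}\mid x]$. By Lemma 2 and Bessel's inequality, the squared biases sum to at most $Cb^{-2\alpha}$. By independence and Lemma 2,
$$\operatorname{Var}\hat\theta_j\le\frac{Cb^{1-\alpha}}{n^2}\int e_j^2\,d\nu=\frac{Cb^{1-\alpha}}n.$$
This proves Theorem 1. ∎

## C Risk lower bound: proof of Theorem 2

Fix a hidden family of value $\phi>0$ that uses $N$ layers. In this appendix, sums over $s$ run only over the layers used. For $\xi\in\mathbb R^r$, write $f_\xi=\sum_j\xi_jf_j$ and $g_{\xi,s}=\sum_j\xi_jg_{j,s}$. Let $\mathbb E_0$ denote expectation over a standard Gaussian $\xi$.

### C.1 Construction of the ground-truth function

Define a positive semidefinite matrix $H$ by
$$\langle\xi,H\xi\rangle=\tfrac12\big(\|f_\xi\|_{\mathcal H}^2/B^2+\|Lf_\xi\|^2/\phi\big).$$
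Then $\operatorname{tr}H\le1$. Put $\chi(\xi)=(1-\langle\xi,H\xi\rangle/2)_+$. We have $\mathbb E_0\chi\ge1/2$, and hence $\mathbb E_0\chi^2\ge1/4$.

Draw $\xi$ from the density $\pi$ proportional to $\chi^2$ times the Gaussian density. Then $\pi$ is at most four times the Gaussian density. On its support,
$$\|f_\xi\|_{\mathcal H}\le2B,\qquad\|Lf_\xi\|\le2\sqrt\phi.$$
Since $|\partial_v\chi|\le|\langle Hv,\xi\rangle|$,
$$\mathbb E_\pi(\partial_v\ln\pi)^2\le4\,\mathbb E_0\big[2\langle v,\xi\rangle^2+8(\partial_v\chi)^2\big]\le40\|v\|^2. \tag{5}$$
The regression function is $\varepsilon f_\xi$, where $\varepsilon\le1/2$ is chosen below. Its RKHS norm is at most $B$.

### C.2 Construction of the response distribution

We first redistribute the signal among the layers. Let $l$ range from $1$ to the largest layer used. Suppressing $x$, define
$$h_l=\sum_{s\ge l}\big[\psi_{(s-l+1)\beta_s}(g_{\xi,s})-\psi_{(s-l)\beta_s}(g_{\xi,s})\big],\qquad h_0=\sum_s\big[g_{\xi,s}-\psi_{s\beta_s}(g_{\xi,s})\big].$$
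The sums telescope in $l$, so $\sum_{l\ge0}h_l=f_\xi$.

Put $A=(1-2^{-\alpha})^{-1}$ and $\rho_l=\sum_{s\ge l}2^{-\alpha(s-l)}$. For $l\ge1$,
$$|h_l|\le\sum_{s\ge l}\beta_s=\rho_l\beta_l,\qquad\rho_l\le A,\qquad\sum_l\rho_l\le AN.$$
Each $h_l$, including $h_0$, is Lipschitz in $\xi$. For almost every $\xi$,
$$|\partial_vh_l|\le\sum_{s\ge l}\mathbf 1\{|g_{\xi,s}|\ge(s-l)\beta_s\}\,|g_{v,s}|.$$
By (3), under $\mathbb E_0$ the variable $g_{\xi,s}(x)$ is centred Gaussian with variance at most $\beta_s^2$. Cauchy–Schwarz with weights $2^{s-l}$ therefore gives
$$\mathbb E_0(\partial_vh_l)^2\le4\sum_{s\ge l}2^{s-l}e^{-(s-l)^2/2}\,g_{v,s}^2. \tag{6}$$

Given $x$ and $\xi$, draw independent variables $\zeta_0\sim\mathcal N(h_0,1)$ and $\zeta_l\in\{0,\pm1\}$, where
$$\mathbb P(\zeta_l=\pm1)=\frac{\rho_l2^{-pl}}{2A}\Big(1\pm\frac{h_l}{2\rho_l\beta_l}\Big).$$
Set
$$y=\varepsilon\Big(\zeta_0+2A\sum_{l\ge1}2^l\zeta_l\Big).$$
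Since $\mathbb E[2A\,2^l\zeta_l]=h_l$, the conditional mean of $y$ is $\varepsilon f_\xi(x)$.

We now check the noise conditions. The variable $\zeta_0-h_0$ is standard Gaussian, and $\sum_{l\ge1}|h_l|\le A^2$. For integers $j\ge0$,
$$\mathbb P\Big(\Big|\sum_l2^l\zeta_l\Big|>2^{j+1}\Big)\le\sum_{l>j}2^{-pl}\le2^{-pj}.$$
Thus (1) holds for a small constant $\varepsilon=c$. The von Bahr–Esseen inequality gives
$$\mathbb E|\eta/\varepsilon|^p\le C\Big(1+\sum_l\rho_l\Big)\le CN,$$
so (2) holds for $\varepsilon=cN^{-1/p}$.

### C.3 Analysis of the risk

Reveal all the variables $\zeta_l$ of all observations to the estimator. This can only help it.

Let $I_l$ be the Fisher information of $\zeta_l$ about $h_l$. Then $I_0=1$, and for $l\ge1$,
$$I_l\le\frac{\rho_l2^{-pl}}A\cdot\frac1{4\rho_l^2\beta_l^2}\cdot\frac43\le\frac1{\rho_lw_l}.$$
For a used layer $s\ge l$ we have $\rho_lw_l\ge2^{-(s-l)}w_s$. Hence $I_l\le2^{s-l}/w_s$, and this bound also holds for $l=0$.

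Let $\ell_\xi$ be the likelihood. Information adds over independent variables, so (6) and (4) give
$$\mathbb E(\partial_v\ln\ell_\xi)^2\le16\Big(\sum_{j\ge0}4^je^{-j^2/2}\Big)\sum_s\frac1{w_s}\int g_{v,s}^2\,d\nu\le C\|v\|^2. \tag{7}$$

We now use the van Trees argument [10]. For any bounded statistic $T$, integration by parts in $\xi$ gives
$$\mathbb E\big[(T-\langle v,\xi\rangle)\,\partial_v\ln(\pi\ell_\xi)\big]=\|v\|^2.$$
This is valid because the joint density is locally Lipschitz in $\xi$ and has Gaussian decay. Cauchy–Schwarz, (5) and (7) yield
$$\mathbb E(T-\langle v,\xi\rangle)^2\ge c_1\|v\|^2$$
for an absolute constant $c_1>0$.

Projecting an estimator $\hat z$ onto the ball of radius $2\varepsilon\sqrt\phi$ never increases its error, so assume that it lies in this ball. For each vector $e$ of an orthonormal basis of $\mathcal G$, take $T=\langle e,\hat z\rangle$ and $v=(\varepsilon\langle e,Lf_j\rangle)_j$. Summing over $e$ gives
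$$\mathbb E\|\hat z-\varepsilon Lf_\xi\|^2\ge c_1\varepsilon^2\phi .$$
The squared error is at most $16\varepsilon^2\phi$. It therefore exceeds $c_1\varepsilon^2\phi/2$ with probability at least $c_1/32$. This proves the bounds involving $\phi$, and taking the supremum over hidden families gives those involving $\Phi$.

### C.4 The confidence term

Let $\delta<1/4$ and $t=\ln(1/\delta)$, and let $f$ be feasible for $\Omega(t)$. Put $\vartheta(x)=|f(x)|^q/4$. We compare two models.

- In the first, $y\equiv0$.
- In the second, $y=f(x)/(8\vartheta(x))$ with probability $\vartheta(x)$, and $y=0$ otherwise.

The second model has regression function $f/8$. It satisfies (2), because $\mathbb E|\eta|^p\le2^p\mathbb E|y|^p\le1/4$.

The laws of the two samples share a common part, on which all responses vanish. Its mass is
$$\prod_i\big(1-\mathbb E\vartheta(x_i)\big)\ge e^{-2\int\vartheta\,d\nu}\ge\sqrt\delta>2\delta.$$
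So in one of the two models, any estimator has error at least $\|Lf\|/16$ with probability greater than $\delta$. This completes the proof of Theorem 2. ∎

## D Analysis of LAT

### D.1 Proof of Lemma 1

**Step 1: exchanging minimum and supremum.** The function $J_t$ is the supremum of the functions
$$R(U)=\sum_j\|U\tilde g_j-Lf_j\|^2+\operatorname{tr}(U\Sigma U^*),\qquad\Sigma=I+tZ,$$
over families and over finite-rank $Z\succeq0$ with $\operatorname{tr}Z\le1$. Each $R$ is convex and continuous, hence weakly lower semicontinuous.

These functions form a convex set. To mix two of them with weights $\lambda$ and $1-\lambda$, mix the operators $Z$, and concatenate the families after scaling them by $\sqrt\lambda$ and $\sqrt{1-\lambda}$.

Since $J_t(0)\le B^2\|L\|^2$, we may restrict $U$ to the weakly compact ball $\|U\|_{\rm HS}\le B\|L\|$. By the minimax theorem, it suffices to bound $\min_UR(U)$ for one family and one $Z$.

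**Step 2: the inner minimum.** Define linear maps on $\mathbb R^r$ by
$$Fv=\sum_jv_jf_j,\qquad G_sv=\sum_jv_jg_{j,s},\qquad Mv=\sum_jv_j\tilde g_j.$$
Put $Y=M^*\Sigma^{-1}M$ and $T=(I+Y)^{-1/2}$, and choose $U=LFT^2M^*\Sigma^{-1}$. Then $UM-LF=-LFT^2$, so
$$R(U)=\operatorname{tr}\big(LF(T^4+T^2YT^2)F^*L^*\big)=\|LFT\|_{\rm HS}^2.$$
This is at most $B^2\|L\|^2$, so $U$ lies in the ball.

Let $v_1,\dots,v_r$ be an orthonormal eigenbasis of $(MT)^*MT$, with eigenvalues $a_j$. Put $f'_j=FTv_j$ and $g'_{j,s}=G_sTv_j$. Because $T$ is a contraction, these functions again satisfy (3). Moreover,
$$R(U)=\sum_j\|Lf'_j\|^2.$$

Since $TYT\preceq I$, we have $\|\Sigma^{-1/2}MT\|_{\rm op}\le1$. Equivalently, $(MT)(MT)^*\preceq I+tZ$. Let $I_+=\{j:a_j>2\}$, and test this inequality on the orthonormal vectors $MTv_j/\sqrt{a_j}$ for $j\in I_+$. This gives $\sum_{I_+}(a_j-1)\le t$, and so
$$\sum_{j\in I_+}a_j\le2t. \tag{8}$$
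The top layer is controlled by (3) alone:
$$\frac1{w_S}\int\sum_j(g'_{j,S})^2\,d\nu\le\frac{n\beta_S^2}{w_S}=n2^{-pS}\le1. \tag{9}$$

**Step 3: indices outside $I_+$.** For this subfamily, the layers $s<S$ contribute at most $2\|v\|^2$ to the left side of (4). By (9) and Cauchy–Schwarz, the top layer contributes at most $\|v\|^2$. Dividing the subfamily by $\sqrt3$ therefore makes it hidden, and
$$\sum_{j\notin I_+}\|Lf'_j\|^2\le3\Phi.$$
If $t=0$, then $I_+$ is empty by (8), and the proof is complete.

**Step 4: indices in $I_+$, for $t\ge1$.** Put
$$\sigma_s(x)^2=\sum_{j\in I_+}g'_{j,s}(x)^2,\qquad E(x)=\sum_{s\le S}\frac{\sigma_s(x)^2}{w_s}.$$
By (8) and (9), $\int E\,d\nu\le2t+1\le3t$. Also $\sigma_s\le\min(\beta_s,\sqrt{Ew_s})$. The triangle inequality and Lemma 3 give
$$\Big(\sum_{j\in I_+}f'_j(x)^2\Big)^{1/2}\le\sum_s\sigma_s(x)\le CE(x)^{1/q}.$$
Let $\bar f=\sum_{I_+}\epsilon_jf'_j$, with independent random signs $\epsilon_j$. Khintchine's inequality gives $\mathbb E\int|\bar f|^q\,d\nu\le Ct$, and (3) gives $\mathbb E\|\bar f\|_{\mathcal H}^2\le B^2$. By homogeneity in the definition of $\Omega$, and Jensen's inequality,
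$$\sum_{j\in I_+}\|Lf'_j\|^2=\mathbb E\|L\bar f\|^2\le\Omega(t)\,\mathbb E\max\Big\{\frac{\|\bar f\|_{\mathcal H}^2}{B^2},\Big(\frac1t\int|\bar f|^qd\nu\Big)^{2/q}\Big\}\le C\,\Omega(t).\qquad∎$$

### D.2 Proof of Theorem 3

Let $g_s(x)=\mathbb E[y^{(s)}\mid x]$, so that $\sum_sg_s=f$. By Lemma 2, $|g_s|\le4q\beta_s$ for all $s$, and $\mathbb E[(y^{(s)})^2\mid x]\le Cw_s$ for $s<S$.

Thus $f/(4q)$, with layers $g_s/(4q)$, is a family with one member. Since $\sum_i\mathbb EW_i=U\tilde g$,
$$\Big\|\sum_i\mathbb EW_i-Lf\Big\|^2\le16q^2J. \tag{10}$$
At most one layer of each response is nonzero. Therefore
$$\sum_i\mathbb E\|W_i\|^2\le C\|U\|_{\rm HS}^2,\qquad\sum_i\mathbb E\langle v,W_i\rangle^2\le C\|U^*v\|^2. \tag{11}$$
For $t=0$, (10), (11) and independence bound the mean squared error by $CJ$. Lemma 1 gives $J\le3\Phi$.

Now let $t\ge1$ and $\|v\|\le1$. By (11), $\sum_i\mathbb E\langle v,W_i\rangle^2\le V:=CJ/t$. Since $|a-\psi_b(a)|\le a^2/b$, (10) gives
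$$|\mathbb E\hat m(v)-\langle v,Lf\rangle|\le V/b+4q\sqrt J\le C\sqrt J.$$
Let $\Delta=\sup_{\|v\|\le1}|\hat m(v)-\mathbb E\hat m(v)|$. The function $\psi_b$ is odd and $1$-Lipschitz, so symmetrization, contraction and (11) give
$$\mathbb E\Delta\le2\,\mathbb E\Big\|\sum_i\epsilon_iW_i\Big\|\le C\sqrt J.$$
Apply Talagrand's inequality over a countable dense symmetric set of $v$. With probability at least $1-e^{-t}$,
$$\Delta\le C(\sqrt J+\sqrt{Vt}+bt)\le C\sqrt J.$$

On this event, the objective in step 4 is at most $C\sqrt J$ at $z=Lf$, and so at most $(C+1)\sqrt J$ at $\hat z$. The triangle inequality gives $\|\hat z-Lf\|\le(2C+1)\sqrt J$. Lemma 1 bounds $J$, and Theorem 2 supplies the matching lower bounds. ∎

## E Analysis of the consequences

### E.1 Proof of Theorem 4

Inner products in this subsection are those of $L_2(\nu/n)$.

**Upper bound.** For a hidden family $(f_i,g_{i,s})$, put $\gamma_j=\sum_i\langle f_i,e_j\rangle^2$. The value of the family is $\sum_j\lambda_j\gamma_j$, and $\sum_j\gamma_j/\kappa_j\le B^2$.

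Fix a finite set $I$ and consider $\sum_i\sum_{j\in I}\langle g_{i,s},e_j\rangle^2$. It is at most $\beta_s^2$ by (3) and Bessel's inequality. It is also at most $|I|w_s/n$ by (4). The triangle inequality over $s$ and Lemma 3 give
$$\sum_{j\in I}\gamma_j\le C(|I|/n)^{2/q}.$$
Hence $\Phi\le C\Psi$.

**Lower bound.** Take a finitely supported feasible $\gamma$, and relabel so that it is nonincreasing. Then $\gamma_j\le j^{2/q-1}n^{-2/q}$. Since $k(x,x)\le1$ forces $\kappa_j\le1$, we also have $\sum_j\gamma_j\le1$.

Place $f_j=\sqrt{\gamma_j}\,e_j$ entirely in one layer. For $j\le n$, use the layer $s$ with $2^{ps}\le n/j<2^{p(s+1)}$. For $j>n$, use layer $0$.

A layer $s\ge1$ receives at most $n2^{-ps}$ indices, so its $\gamma_j$ sum to at most $\beta_s^2$. The same bound holds for layer $0$. Every $j$ in layer $s$ satisfies $n\gamma_j\le2w_s$. By orthogonality, the functions $f_j/(\sqrt2D)$ form a hidden family. Hence $\Phi\ge\Psi/(2D^2)$.

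**Power laws.** The dyadic block $m\le j<2m$ contributes to $\Psi$ at most a constant times
$$m^{2a'}\min\{(m/n)^{2/q},\,m^{-2a}\}.$$
The two terms cross at $m_*=n^{1/(aq+1)}$, and summing over blocks gives the three upper bounds. The choice $\gamma_j=c'j^{2/q-1}n^{-2/q}\mathbf 1\{j\le m_*\}$ is feasible for small $c'$ and attains them.

When $a'\ne-1/q$, the contributions of its layers are geometric up to constants, so one layer carries a constant fraction of the value. A subfamily of a hidden family is hidden. Theorem 2 with $N=1$ therefore gives the claim under (2). ∎

### E.2 Proof of Theorem 5

The exponent in the theorem equals $\frac2q(1-\frac2q)$.

**Upper bound.** Let $m=d^{1-2/q}$. In each cell, average the responses truncated at $b=2(n/m)^{1/p}$. By Lemma 2, each average has bias at most $C(m/n)^{1/q}$ and variance at most $C(d/m)(m/n)^{2/q}$. Put $\Lambda=\max_{\|u\|_\infty\le1}\|Lu\|^2$. The cells are independent, so
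$$\mathbb E\|L\hat f-Lf\|^2\le C(m/n)^{2/q}\big(\Lambda+(d/m)\|L\|_{\rm HS}^2\big).$$

Two one-layer families are hidden after division by $\sqrt2$:

- the single function $n^{-1/q}u$, for $\|u\|_\infty\le1$, in the layer with $2^{ps}\le n<2^{p(s+1)}$;
- the $d$ functions $(d/n)^{1/q}\mathbf 1_{\{j\}}$, in the layer with $2^{ps}\le n/d<2^{p(s+1)}$.

The RKHS constraint holds for both because $n\ge d^{1+q/2}$. Theorem 2 gives, under either noise condition,
$$\mathfrak M(L)\ge c\max\big\{n^{-2/q}\Lambda,\ (d/n)^{2/q}\|L\|_{\rm HS}^2\big\}.$$
The ratio is therefore at most $C\big(m^{2/q}+(d/m)^{1-2/q}\big)=2Cd^{\frac2q(1-\frac2q)}$.

**Lower bound.** Write $\langle g,h\rangle_*=\frac1d\sum_xg(x)h(x)$. For $u\in\{\pm1\}^d$, define $L_u$ by
$$\|L_ug\|^2=\langle u,g\rangle_*^2+d^{-2/q}\|g\|_*^2.$$
All the maps $L_u$ have the same singular values. Apply the upper bound of Theorem 4 in an orthonormal basis that begins with $u$. It gives
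$$\mathfrak M(L_u)\le C\big(n^{-2/q}+d^{-2/q}(d/n)^{2/q}\big)=2Cn^{-2/q}. \tag{12}$$

Now let $m=d^{1-2/q}/4$ and draw $u$ uniformly. At input $x$, let $y=\frac12u(x)(n/m)^{1/p}$ with probability $m/n$, and $y=0$ otherwise. The noise satisfies (2). The regression function is $f=\mu u$ with $\mu=\frac12(m/n)^{1/q}$, and $\|f\|_{\mathcal H}\le1$.

Let $O$ be the set of cells with a nonzero response. Since $\mathbb E|O|\le m$, we have $|O|\le2m\le d/2$ with probability at least $1/2$. Condition on data for which this holds. The signs of $u$ are then known on $O$ and uniform elsewhere.

Put $a=\langle u\mathbf 1_O,\hat f-f\rangle_*$, which is determined by the data, and $\mu'=\mu(1-|O|/d)\ge\mu/2$. Then
$$\mathbb E\big[\langle u,\hat f-f\rangle_*\mid\text{data}\big]=a-\mu',\qquad a^2\le\frac{|O|}d\|\hat f-f\|_*^2\le d^{-2/q}\|\hat f-f\|_*^2.$$
So the conditional risk under $L_u$ is at least $(a-\mu')^2+a^2\ge\mu^2/8$.

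Averaging over the data and $u$, some $u$ gives risk at least $\mu^2/16$. Dividing by (12) gives a ratio of at least $c\,m^{2/q}\asymp d^{\frac2q(1-\frac2q)}$. ∎
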